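\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ox}{\overline{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\oxi}{\overline{\boldsymbol{\xi}}}

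\title{A Short Convergence Proof for Fast PG-EXTRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast PG-EXTRA is a decentralised proximal-gradient algorithm due to Pu, Tam and Timms. They showed that its iterates converge, and that its squared fixed point, optimality and consensus residuals are $o(1/k^2)$. Their argument invokes the convergence theorem for the generalised Fast Krasnosel'ski\u{\i}--Mann algorithm, which rests on a Lyapunov analysis with a parametrised family of energies. We give a short, self-contained proof for the whole range of parameters. After a change of variables, the momentum iteration is a Halpern iteration whose anchor is a running average of the operator values. The weighted distance from the iterate and the anchor to any fixed point is then eventually nonincreasing, and the rate follows from the triangle inequality.
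\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $n$ agents, placed at the nodes of a connected graph, wish to solve
\begin{equation}\label{eqn:problem}
\min_{x\in\R^p}\ \sum_{i=1}^n g_i(x)+f_i(x).
\end{equation}
Each $g_i:\R^p\to\R\cup\{+\infty\}$ is proper, lsc and convex, and each $f_i:\R^p\to\R$ is convex with an $L$-Lipschitz gradient, where $L>0$. The pair $(g_i,f_i)$ is private to agent $i$, and messages travel only along edges. This paper simplifies the convergence analysis of \emph{Fast PG-EXTRA}~\cite{PTT}, an accelerated method for~\eqref{eqn:problem}.

\subsection{Background and contribution}
\subsubsection{Decentralised algorithms}
The algorithm \emph{PG-EXTRA} of Shi, Ling, Wu and Yin~\cite{SLWY} solves~\eqref{eqn:problem} with ergodic $O(1/k)$ rates for its squared residuals. It is a special case of the Condat--V\~u algorithm~\cite{Condat,Vu}, and so it iterates an averaged operator (see~\cite{RyuYin}). Pu, Tam and Timms added momentum to this iteration. Their main theorem~\cite[Thm.~3.1]{PTT} gives convergence of the iterates together with non-ergodic $o(1/k^2)$ rates. Other fast fixed point methods over networks are developed in~\cite{NNT}.

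\subsubsection{Convergence rates and acceleration techniques}
The proof in~\cite{PTT} is a reduction to the \emph{generalised Fast Krasnosel'ski\u{\i}--Mann algorithm}
\begin{equation}\label{eqn:fkm}
z^{k+1}=z^k+\frac{\rho}{t_k}(Sz^k-z^k)+\Big(1-\frac{\alpha}{t_k}\Big)(Sz^k-Sz^{k-1}),\qquad t_k=k+\beta,
\end{equation}
where $S$ is nonexpansive, $\beta>0$ and $1<\rho<\alpha-1$. The difficulty lies in the convergence theorem for~\eqref{eqn:fkm}, which is quoted there.

Bo\c{t} and Nguyen~\cite{BN} proved that theorem for $\rho=\alpha/2$ and $\beta=\alpha$. They use a family of four-term energies, indexed by an auxiliary parameter, which couple position, velocity and residual. They find an interval of parameters on which an error form has the right sign, derive several summability estimates, and subtract two of the energies to obtain convergence of the iterates and then the little-$o$ rate. Bo\c{t}, Chenchene and Fadili~\cite{BCF} streamlined this approach by following a continuous-time model closely, and covered all $\rho$ and $\beta$ above. Theirs is the simplest earlier proof that we know for the full range.

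By contrast, for the \emph{Halpern iteration}~\cite{Halpern}, which averages $Sz^k$ with a fixed anchor, Sabach and Shtern~\cite{SS} obtained an $O(1/k^2)$ squared residual by applying the triangle inequality to successive differences. Several links between anchoring and momentum are known~\cite{TranDinh,BCF}. Yuan and Zhang~\cite{YZ} let the anchor move along the residual of a resolvent, and prove convergence and $o(1/k^2)$ rates with three Lyapunov sequences. For linear $S$, Bauschke and Gao~\cite{BG} show that the iteration of~\cite{BN} is a weighted mean ergodic iteration.

The closest precedent for our change of variables is due to Zhang, Zhou and Zhang~\cite[Prop.~3.1 and (3.7)]{ZZZ}. For a regularised flow with $\rho=\alpha/2$, they write down the continuous-time counterparts of our system~\eqref{eqn:pair} and of our weighted distance $E_k$. They use these for well-posedness and boundedness. For the rates, and for their discrete algorithm, they use energies of the kind in~\cite{BN}.

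\subsubsection{Contribution}
We prove~\cite[Thm.~3.1]{PTT} without quoting any result on fixed point iterations or splitting operators. The key point is that, with $a=\alpha-\rho$ and $b=\rho-1$, the iteration~\eqref{eqn:fkm} is exactly
\begin{equation}\label{eqn:pair}
z^{k+1}=Sz^k+\frac{a}{t_k}(m^k-Sz^k),\qquad
m^{k+1}=m^k-\frac{b}{t_k}(m^k-Sz^k).
\end{equation}
In words, one applies $S$ and then moves $Sz^k$ and the anchor $m^k$ towards each other. The condition $1<\rho<\alpha-1$ becomes $b>0$ and $a>1$. Since $a,b>0$, expanding two squares shows that $b\|z^k-z^*\|^2+a\|m^k-z^*\|^2$ is eventually nonincreasing for each fixed point $z^*$. Since $a>1$, the difference argument of Sabach and Shtern bounds $k\|z^k-Sz^k\|$, asymptotically, by a multiple of the gap $\|m^k-Sz^k\|$. The anchor and the iterate have the same limit, so this gap vanishes and the rate is little-$o$.

Thus there is no energy involving velocities or residuals, no auxiliary parameter, and no quadratic form whose sign must be determined. The theorems themselves are known. Our contribution is this proof of convergence for~\eqref{eqn:fkm}, given in Section~\ref{sec:fkm}. Section~\ref{sec:pgextra} carries out the reduction of~\cite{PTT} directly in the block diagonal metric of~\cite{SLWY}, where the required residuals can be read off. Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:app}, which the main proof does not use, treats Hilbert spaces and the Fast Condat--V\~u algorithm.

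\subsection{Notation and preliminaries}
For $\bx\in\R^{n\times p}$ with rows $x_1^\top,\dots,x_n^\top$, put $g(\bx)=\sum_i g_i(x_i)$ and $f(\bx)=\sum_i f_i(x_i)$. We use the Frobenius inner product, for which $\nabla f$ is $L$-Lipschitz, and write $\|\bx\|_M^2=\langle M\bx,\bx\rangle$ when $M\succ0$.

\subsubsection{Communication networks and matrices}
\begin{definition}[Mixing matrix~\cite{SLWY}]
A symmetric matrix $W\in\R^{n\times n}$ is a \emph{mixing matrix} if its off-diagonal entries vanish outside the edges of the graph, $\ker(I-W)=\R\mathbf{1}$, and $-I\prec W\preceq I$.
\end{definition}
Given such a matrix and a step size $\tau>0$, set
\[
K=\Big(\frac{I-W}{2}\Big)^{1/2},\qquad \tW=\frac{I+W}{2}=I-K^2,\qquad \delta=\frac{1+\lambda_{\min}(W)}{2\tau L}.
\]
Then $K\bx=0$ exactly when all rows of $\bx$ agree, and
\begin{equation}\label{eqn:norms}
\delta\tau L\|\bx\|^2\le\|\bx\|_{\tW}^2\le\|\bx\|^2 .
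\end{equation}

\subsubsection{Convex functions and operators}
An operator $S$ is \emph{nonexpansive} if it is $1$-Lipschitz, and $\Fix S$ is its set of fixed points. We use the following textbook facts~\cite{BC}. We have $\ox=\prox_{\tau g}(\bu)$ if and only if $\bu-\ox\in\tau\partial g(\ox)$. The subdifferential $\partial g$ is monotone. The gradient satisfies the Baillon--Haddad inequality
\begin{equation}\label{eqn:bh}
\langle\nabla f(\bx)-\nabla f(\bx'),\bx-\bx'\rangle\ge\tfrac1L\|\nabla f(\bx)-\nabla f(\bx')\|^2 .
\end{equation}
Finally, $(\bx,\by)$ is a saddle point of
\begin{equation}\label{eqn:saddle}
\min_{\bx\in\R^{n\times p}}\max_{\by\in\R^{n\times p}}\ g(\bx)+f(\bx)+\langle K\bx,\by\rangle
\end{equation}
if and only if
\begin{equation}\label{eqn:kkt}
K\bx=0\quad\text{and}\quad 0\in\partial g(\bx)+\nabla f(\bx)+K\by .
\end{equation}
In that case $\bx$ minimises $g+f$ subject to $K\bx=0$, so its common row solves~\eqref{eqn:problem}.

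\section{Fast Krasnosel'ski\u{\i}--Mann algorithm}\label{sec:fkm}
This section contains the new argument. The statement is the finite-dimensional form of the theorem in~\cite{BN,BCF}.

\begin{theorem}\label{thm:fkm}
Let $S$ be a nonexpansive operator on a finite-dimensional real inner product space, with $\Fix S\ne\varnothing$. Let $\beta>0$ and $1<\rho<\alpha-1$, let $z^0,z^1$ be arbitrary, and let~\eqref{eqn:fkm} hold for $k\ge1$. Then $z^k$ converges to a fixed point of $S$, and
\[
\|z^{k+1}-z^k\|=o(1/k),\qquad \|z^k-Sz^k\|=o(1/k).
\]
\end{theorem}

\begin{proof}
Put $a=\alpha-\rho>1$ and $b=\rho-1>0$. For $k\ge0$, define the gap $d^k$ and the anchor $m^k$ by
\begin{equation}\label{eqn:def}
z^{k+1}=Sz^k+\frac{a}{t_k}d^k,\qquad m^k=Sz^k+d^k .
\end{equation}

\emph{Step 1: the change of variables.} Substituting $Sz^k-z^k=(Sz^k-Sz^{k-1})-\frac{a}{t_{k-1}}d^{k-1}$ into~\eqref{eqn:fkm} gives
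\begin{equation}\label{eqn:diff}
t_k(z^{k+1}-z^k)=(t_k-a)(Sz^k-Sz^{k-1})-\frac{a\rho}{t_{k-1}}d^{k-1}.
\end{equation}
By~\eqref{eqn:def}, the left side also equals $t_k(Sz^k-Sz^{k-1})+a(d^k-d^{k-1})-\frac{a}{t_{k-1}}d^{k-1}$. Comparing the two expressions yields $m^k-m^{k-1}=-\frac{b}{t_{k-1}}d^{k-1}$. Hence~\eqref{eqn:pair} holds for all $k\ge0$.

\emph{Step 2: distance to a fixed point.} For $z^*\in\Fix S$, let $E_k(z^*)=b\|z^k-z^*\|^2+a\|m^k-z^*\|^2$. Expand both squares in $E_{k+1}(z^*)$ using~\eqref{eqn:pair}. The cross terms add up to $\frac{2ab}{t_k}\langle Sz^k-m^k,d^k\rangle=-\frac{2ab}{t_k}\|d^k\|^2$. Therefore, once $t_k\ge a+b$,
\begin{equation}\label{eqn:fejer}
\begin{aligned}
E_{k+1}(z^*)&=b\|Sz^k-z^*\|^2+a\|m^k-z^*\|^2-\frac{ab}{t_k}\Big(2-\frac{a+b}{t_k}\Big)\|d^k\|^2\\
&\le E_k(z^*)-\frac{ab}{t_k}\|d^k\|^2 .
\end{aligned}
\end{equation}
So $(z^k)$ and $(m^k)$ are bounded, and $\ell:=\limsup_k\|d^k\|$ is finite. Also $\sum_k\|d^k\|^2/t_k<\infty$, which forces $\liminf_k\|d^k\|=0$.

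\emph{Step 3: the gap controls the residual.} Let $D_k=t_k\|z^{k+1}-z^k\|$. Taking norms in~\eqref{eqn:diff} at index $k+1$ and using nonexpansiveness, we get, for large $k$,
\[
D_{k+1}\le\Big(1-\frac{a-1}{t_k}\Big)D_k+\frac{a\rho}{t_k}\|d^k\| .
\]
If $c>\frac{a\rho}{a-1}\ell$, then eventually $D_{k+1}-c\le(1-\frac{a-1}{t_k})(D_k-c)$. These factors eventually lie in $(0,1)$, and their product tends to zero because $\sum_k1/t_k=\infty$. Hence $\limsup_kD_k\le c$. (This is the usual proof of Chung's lemma~\cite{Chung}.) Since $t_k\|z^k-Sz^k\|\le D_k+a\|d^k\|$ by~\eqref{eqn:def}, we obtain
\begin{equation}\label{eqn:limsup}
\limsup_k t_k\|z^{k+1}-z^k\|\le\frac{a\rho}{a-1}\,\ell,\qquad
\limsup_k t_k\|z^k-Sz^k\|\le\Big(\frac{a\rho}{a-1}+a\Big)\ell .
\end{equation}

\emph{Step 4: the gap vanishes.} By Step~2, there is a subsequence along which $d^k\to0$ and $z^k$ converges, say to $z^*$. By~\eqref{eqn:limsup}, $z^k-Sz^k\to0$, so $z^*\in\Fix S$. Along the subsequence, $m^k=Sz^k+d^k\to z^*$, and so $E_k(z^*)\to0$. By~\eqref{eqn:fejer}, the whole sequence $E_k(z^*)$ tends to zero. Thus $z^k\to z^*$, $m^k\to z^*$ and $d^k=m^k-Sz^k\to0$. So $\ell=0$, and~\eqref{eqn:limsup} gives both rates.
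\end{proof}

\section{Fast PG-EXTRA}\label{sec:pgextra}
Algorithm~\ref{alg:main} is~\cite[Alg.~2]{PTT} with its terms regrouped. To state it, write $t_k=k+\beta$ as before and, for any sequence $\mathbf{c}=(\mathbf{c}^j)_{j\ge0}$,
\[
\theta_k=1-\frac{\alpha}{t_k},\qquad
\Phi_k[\mathbf{c}]=\frac{s\rho}{t_k}\,\mathbf{c}^k+s\theta_k(\mathbf{c}^k-\mathbf{c}^{k-1}).
\]

\begin{algorithm}[!ht]
\caption{Fast PG-EXTRA~\cite{PTT} for~\eqref{eqn:problem}.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Take $\bx^0,\bx^1\in\R^{n\times p}$, a step size $\tau>0$ and a mixing matrix $W$.
\STATE Take $\alpha>2$, $\beta>0$, $\rho\in(1,\alpha-1)$ and $s\in(0,2-1/(2\delta)]$.
\STATE Set $\bu^0=\bx^0-\tau\nabla f(\bx^0)$, $\ox^0=\prox_{\tau g}(\bu^0)$ and $\bv^1=0$.
\FOR{$k\ge1$}
\STATE Compute
\begin{subequations}
\begin{align}
\bu^k&=\bu^{k-1}+\bx^k-\bx^{k-1}-\bv^k-\tau\big(\nabla f(\bx^k)-\nabla f(\bx^{k-1})\big),\label{eqn:u}\\
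\ox^k&=\prox_{\tau g}(\bu^k),\label{eqn:xbar}\\
\bx^{k+1}&=\bx^k+\theta_k(\bx^k-\bx^{k-1})-\Phi_k[\bx-\ox],\label{eqn:x}\\
\bv^{k+1}&=\theta_k\bv^k-\tfrac12(I-W)\,\Phi_k[\bx-2\ox].\label{eqn:v}
\end{align}
\end{subequations}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Give $\cH=\R^{n\times p}\times\R^{n\times p}$ the inner product whose norm is $\|(\bx,\bxi)\|_\cH^2=\|\bx\|_{\tW}^2+\|\bxi\|^2$. One step of PG-EXTRA is the map $T(\bx,\bxi)=(\ox,\oxi)$, where
\begin{equation}\label{eqn:T}
\ox=\prox_{\tau g}\big(\tW\bx-K\bxi-\tau\nabla f(\bx)\big),\qquad \oxi=\bxi+K\ox .
\end{equation}
Its residual $R=I-T$ is given by $R(\bx,\bxi)=(\bx-\ox,-K\ox)$. The next lemma is the standard forward--backward estimate (compare~\cite{Condat,SLWY}), and we include its proof.

\begin{lemma}\label{lem:S}
Let $0<s\le2-1/(2\delta)$. Then $S=I-sR$ is nonexpansive on $\cH$. Moreover, $(\bx,\bxi)\in\Fix S$ if and only if $(\bx,\bxi/\tau)$ is a saddle point of~\eqref{eqn:saddle}.
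\end{lemma}

\begin{proof}
Since $\tW+K^2=I$, the relations~\eqref{eqn:T} are equivalent to
\begin{equation}\label{eqn:incl}
\tW(\bx-\ox)\in\tau\partial g(\ox)+\tau\nabla f(\bx)+K\oxi,\qquad \bxi-\oxi=-K\ox .
\end{equation}
With $(\ox,\oxi)=(\bx,\bxi)$, this is~\eqref{eqn:kkt} for $\by=\bxi/\tau$, which proves the second claim.

Now take two points $\bz=(\bx,\bxi)$ and $\bz'=(\bx',\bxi')$. Let $\Delta$ denote the difference between the values of a quantity at $\bz$ and at $\bz'$, and put $\mathbf{e}=\nabla f(\bx)-\nabla f(\bx')$. Pair the difference of the relations~\eqref{eqn:incl} with $\Delta T=(\Delta\ox,\Delta\oxi)$. The terms containing $K$ cancel. Using in turn monotonicity of $\partial g$, \eqref{eqn:bh}, Young's inequality and~\eqref{eqn:norms}, we find
\begin{equation}\label{eqn:coco}
\begin{aligned}
\langle\Delta R,\Delta T\rangle_\cH\ge\tau\langle\mathbf{e},\Delta\ox\rangle
&\ge\frac{\tau}{L}\|\mathbf{e}\|^2-\tau\langle\mathbf{e},\Delta\bx-\Delta\ox\rangle\\
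&\ge-\frac{\tau L}{4}\|\Delta\bx-\Delta\ox\|^2\ge-\frac1{4\delta}\|\Delta R\|_\cH^2 .
\end{aligned}
\end{equation}
As $\Delta\bz=\Delta R+\Delta T$, this gives $2\langle\Delta R,\Delta\bz\rangle_\cH\ge(2-\frac1{2\delta})\|\Delta R\|_\cH^2\ge s\|\Delta R\|_\cH^2$. Hence $\|\Delta\bz-s\Delta R\|_\cH^2\le\|\Delta\bz\|_\cH^2$.
\end{proof}

We can now prove the main theorem of~\cite{PTT}.

\begin{theorem}\label{thm:main}
Let $g_i$ and $f_i$ be as in~\eqref{eqn:problem}, let $0<\tau<(1+\lambda_{\min}(W))/L$, and assume that~\eqref{eqn:saddle} has a saddle point. Then the iterates of Algorithm~\ref{alg:main} satisfy $\bx^k\to(x^*,\dots,x^*)^\top$ for a solution $x^*$ of~\eqref{eqn:problem}. Moreover, with $\bq^k=\sum_{j=0}^{k-1}K\ox^j$ and $\br^k=\frac1\tau(\bu^k-\ox^k)\in\partial g(\ox^k)$,
\begin{subequations}
\begin{align}
\|\ox^k-\bx^k\|_{\tW}^2+\|\bq^{k+1}-\bq^k\|^2&=o(1/k^2),\label{eqn:rate1}\\
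\Big\|\tau\nabla f(\ox^k)+\tau\br^k+\sum_{j=1}^k\bv^j\Big\|_{\tW}^2&=o(1/k^2),\label{eqn:rate2}\\
\|K\ox^k\|^2&=o(1/k^2).\label{eqn:rate3}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Run~\eqref{eqn:fkm} with $S=I-sR$ from $\bz^0=(\bx^0,-K\bx^0)$ and $\bz^1=(\bx^1,-K\bx^1)$, so that
\begin{equation}\label{eqn:z}
\bz^{k+1}-\bz^k=\theta_k(\bz^k-\bz^{k-1})-\Phi_k[R\bz].
\end{equation}
We first check that this reproduces Algorithm~\ref{alg:main}. Let $\Lambda(\bx,\bxi)=K^2\bx+K\bxi$. Take $\bx^k$ and $\ox^k$ to be the first components of $\bz^k$ and $T\bz^k$, and define
\begin{equation}\label{eqn:uv}
\bu^k=\bx^k-\Lambda\bz^k-\tau\nabla f(\bx^k),\qquad \bv^k=\Lambda(\bz^k-\bz^{k-1}).
\end{equation}
Then $\bu^k$ is the argument of the proximal operator in~\eqref{eqn:T}, so~\eqref{eqn:xbar} holds for $k\ge0$. Since $\Lambda\bz^0=\Lambda\bz^1=0$, the values of $\bu^0$ and $\bv^1$ are the prescribed ones. Taking differences in~\eqref{eqn:uv} gives~\eqref{eqn:u}. The first component of~\eqref{eqn:z} is~\eqref{eqn:x}. Applying $\Lambda$ to~\eqref{eqn:z} gives~\eqref{eqn:v}, because $\Lambda R\bz^k=K^2(\bx^k-2\ox^k)$. These sequences are therefore the ones generated by the algorithm.

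By Lemma~\ref{lem:S}, $S$ is nonexpansive and has a fixed point, so Theorem~\ref{thm:fkm} applies. Thus $\bz^k$ converges to some $(\bx^*,\bxi^*)$ for which $(\bx^*,\bxi^*/\tau)$ is a saddle point. In particular, the rows of $\bx^*$ agree and solve~\eqref{eqn:problem}. The same theorem gives
\[
\|\bx^k-\ox^k\|_{\tW}^2+\|K\ox^k\|^2=\|R\bz^k\|_\cH^2=s^{-2}\|\bz^k-S\bz^k\|_\cH^2=o(1/k^2).
\]
Since $\bq^{k+1}-\bq^k=K\ox^k$, this proves~\eqref{eqn:rate1} and~\eqref{eqn:rate3}. Finally, $\sum_{j=1}^k\bv^j=\Lambda\bz^k$, so~\eqref{eqn:uv} yields
\[
\tau\nabla f(\ox^k)+\tau\br^k+\sum_{j=1}^k\bv^j=\bx^k-\ox^k+\tau\big(\nabla f(\ox^k)-\nabla f(\bx^k)\big).
\]
The right side has norm at most $(1+\tau L)\|\bx^k-\ox^k\|$. Hence~\eqref{eqn:rate2} follows from~\eqref{eqn:rate1} and~\eqref{eqn:norms}.
\end{proof}

\begin{remark}[The saddle point hypothesis]
The hypothesis of Theorem~\ref{thm:main}, as in~\cite{PTT}, is that a saddle point exists. The statement in~\cite{PTT} mentions $\ri(\bigcap_i\dom g_i)\ne\varnothing$ as an example of a sufficient condition for this. That condition alone does not suffice: it holds for $p=1$, $g_i=0$ and $f_i(x)=x$, where~\eqref{eqn:problem} has no solution. We have therefore omitted the example.
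\end{remark}

\section{Conclusion}\label{sec:conclusion}
The momentum in Fast PG-EXTRA amounts to anchoring at a running average of past operator values. In this form, convergence and the $o(1/k^2)$ rates follow from two estimates: nonexpansiveness against a fixed point, and nonexpansiveness between successive iterates. The argument treats all admissible parameters at once, including the endpoint $s=2-1/(2\delta)$.

\appendix
\section{Hilbert spaces and the Fast Condat--V\~u algorithm}\label{sec:app}

\subsection{Hilbert spaces}
Finite dimension is not the source of the simplification. Theorem~\ref{thm:fkm} holds in any real Hilbert space, with weak convergence of $z^k$ as in~\cite{BN,BCF}, and only Step~4 changes.

By~\eqref{eqn:pair} and~\eqref{eqn:limsup}, we have $\|d^{k+1}-d^k\|\le\|m^{k+1}-m^k\|+\|z^{k+1}-z^k\|\le C/t_k$ for some $C$. Hence
\[
\big|\|d^{k+1}\|^3-\|d^k\|^3\big|\le\frac{2C}{t_k}\big(\|d^k\|^2+\|d^{k+1}\|^2\big),
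\]
which is summable by Step~2. So $\|d^k\|$ converges, and its limit is its lower limit $0$. The rates follow from~\eqref{eqn:limsup}.

Now $m^k-z^k\to0$, so $E_k(z^*)-(a+b)\|z^k-z^*\|^2\to0$. By~\eqref{eqn:fejer}, $\|z^k-z^*\|$ therefore converges for every $z^*\in\Fix S$. Since $z^k-Sz^k\to0$, every weak sequential cluster point of $(z^k)$ lies in $\Fix S$, by the demiclosedness principle~\cite[Cor.~4.28]{BC}. Opial's lemma~\cite[Lem.~2.47]{BC} states that these two properties imply weak convergence to a point of $\Fix S$.

\subsection{The Fast Condat--V\~u algorithm}
The non-distributed result~\cite[Thm.~2.3]{PTT} follows in the same way. Here $g$ and $h$ are proper, lsc and convex functions on Euclidean spaces, $h^*$ is the conjugate of $h$, $f$ is convex with an $L$-Lipschitz gradient, and $K$ is any linear map between the two spaces. Let $\tau,\sigma>0$ satisfy $\delta:=(1/\tau-\sigma\|K\|^2)/L>1/2$, and let $0<s\le2-1/(2\delta)$. The algorithm is~\eqref{eqn:fkm} with $S=I-sR$ and $R=I-T$, where $T(x,y)=(\overline x,\overline y)$ is given by
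\[
\overline x=\prox_{\tau g}\big(x-\tau K^\top y-\tau\nabla f(x)\big),\qquad
\overline y=\prox_{\sigma h^*}\big(y+\sigma K(2\overline x-x)\big).
\]
These relations are equivalent to
\[
M\begin{pmatrix}x-\overline x\\ y-\overline y\end{pmatrix}\in
\begin{pmatrix}\partial g(\overline x)+\nabla f(x)+K^\top\overline y\\ \partial h^*(\overline y)-K\overline x\end{pmatrix},
\qquad M=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\sigma\end{pmatrix}.
\]
So $\Fix S$ is the set of saddle points of $g(x)+f(x)+\langle Kx,y\rangle-h^*(y)$. Completing the square gives $\|(x,y)\|_M^2\ge\delta L\|x\|^2+\|y-\sigma Kx\|^2/\sigma$, so $M\succ0$. As $\partial g$ and $\partial h^*$ are monotone, the calculation~\eqref{eqn:coco} becomes
\[
\langle\Delta R,\Delta T\rangle_M\ge\langle\nabla f(x)-\nabla f(x'),\Delta\overline x\rangle
\ge-\frac L4\|\Delta x-\Delta\overline x\|^2\ge-\frac1{4\delta}\|\Delta R\|_M^2 .
\]
As in Lemma~\ref{lem:S}, $S$ is nonexpansive for $\|\cdot\|_M$. If a saddle point exists, then Theorem~\ref{thm:fkm} shows that $z^k$ converges to one, and that $\|z^{k+1}-z^k\|_M^2$ and $\|z^k-Tz^k\|_M^2$ are both $o(1/k^2)$.

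\end{document}
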